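# Minimax Estimation of Minimal Allocation Rules Under Partial Interference: Beyond the Product Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Chen, Yu and Kang estimate the smallest fraction of households in a block that must be treated to reach a target outcome. For a rule with Besov smoothness $\beta$ in $d$ covariates, they bound the excess risk by $N^{-\beta/(2\beta+d)}+r_er_\mu$, where $r_e$ and $r_\mu$ are the errors of the propensity score and the outcome regression. We show that neither term is optimal. In the same model, one adaptive rule attains $\varepsilon_N+r_e\min(r_e,r_\mu)$. Here $\varepsilon_N$ equals $(\log N/N)^{\beta/d}$, $N^{-1/2}(\log N)^{3/2}$ or $N^{-1/2}$ according as $\beta$ is below, at or above $d/2$. We prove matching lower bounds for both terms, including the logarithms. The rule is computed by polynomially many linear programs, and it automatically attains faster rates when the risk has curvature.

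**Keywords:** Besov space, Double robustness, Excess risk, Minimax rate, Partial interference

## 1 Introduction

### 1.1 Motivation: Allocating Sanitation Facilities From Limited Survey Data

Water and sanitation facilities protect both the households that receive them and their neighbors. A planner with a health target therefore wants to know what fraction of each census block needs them. Park, Chen, Yu and Kang (2021), henceforth PCYK, call this fraction the optimal minimal allocation rule (OMAR). They estimate it from Senegalese survey data using a support vector machine and a doubly robust loss. Their Theorem 3.1 gives the excess risk bound

$$O_P\big(N^{-\beta/(2\beta+d)}\big)+O_P(r_er_\mu).\tag{1}$$

This bound leaves two concerns. Its first term is slower than $N^{-1/2}$ at every finite smoothness. With nine covariates, as in their application, and $\beta=5$, it is $N^{-5/19}$. Its second term is essentially first order in the propensity error when the outcome regression is poor. We ask whether these limitations belong to the problem or can be removed.

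### 1.2 Prior Works & Our Contribution

The closest work is PCYK, a later version of which appeared as Park et al. (2024); our numbering refers to the preprint. Chen et al. (2022) obtain the same exponent $\beta/(2\beta+d)$ for dose intervals. Givens et al. (2026) estimate the root of another monotone function and obtain $N^{-1/2}$ plus a product of nuisance errors for norm-bounded linear models. Dal Torrione et al. (2026) study a population-level target under partial interference, with a known propensity score and a fixed policy class.

Product remainders are typical of orthogonal learning (Foster and Syrgkanis, 2023). They are unimprovable for several causal functionals when only the accuracy of the nuisance estimates is known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). For convex losses without nuisance functions, Liautaud et al. (2025) give adaptive regret bounds over Besov spaces. For the spaces used here, their results require $\beta>d$. A separate regime for bounded functions of low smoothness is known in density estimation and white noise regression (Goldenshluger and Lepski, 2014; del Álamo et al., 2021).

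We make three contributions.

1. We replace $r_er_\mu$ by $r_e\min(r_e,r_\mu)$ and prove that this is optimal. No curvature is assumed. The gain comes from an inequality implied by the monotone response assumption of PCYK.
2. We replace the exponent $\beta/(2\beta+d)$ by the strictly larger $\min(1/2,\beta/d)$ and determine the exact logarithmic factors. In the example above, the rate is $N^{-1/2}$ whenever $r_e=O(N^{-1/4})$, even if the outcome regression is inconsistent.
3. We show that the same rule adapts to curvature, reaching $N^{-2\beta/(2\beta+d)}$ up to logarithms when $\beta>d/2$. Our guarantees hold for approximate stationary points, whereas (1) concerns a global minimizer of a nonconvex problem.

Several tools are borrowed. The loss is that of PCYK. The level-dependent penalty follows wavelet thresholding (Donoho et al., 1996), and its analysis uses the compatibility argument for the lasso (Bühlmann and van de Geer, 2011). Analyzing all stationary points follows Loh and Wainwright (2015). The random-sign mixture in our lower bound adapts Robins et al. (2009) and Balakrishnan et al. (2023).

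## 2 Setup

### 2.1 Review: Notation and the Optimal Minimal Allocation Rule

Blocks are independent copies of $O=(Y,S,X)\sim P$. The covariate $X$ lies in $\mathcal X$, which is $[0,1]^d$ or $\mathbb R^d$, and determines the block size $n=n(X)\in\{1,\dots,M\}$. The number of treated households is $S$, and $Y\in[0,1]$ is the average outcome. For $0\le s\le n$, let

$$e_s(x)=P(S=s\mid X=x),\qquad \mu_s(x)=E(Y\mid S=s,X=x),\qquad b_s(t,x)=\binom ns t^s(1-t)^{n-s}.$$

Fix a target $\mathcal T\in(0,1)$. When households are treated independently with probability $t$, the expected outcome exceeds the target by

$$g(t,x)=\sum_s b_s(t,x)\{\mu_s(x)-\mathcal T\}.$$

The OMAR is $\theta^*(x)=\inf\{t\in[0,1]:g(t,x)\ge0\}$, with $\inf\emptyset=1$. By the proof of Lemma 3.1 in PCYK, their risk $R$ satisfies, for every rule $\theta:\mathcal X\to[0,1]$,

$$\mathcal E(\theta):=R(\theta)-R(\theta^*)=E\,\ell(\theta(X),X),\qquad \ell(t,x)=\int_{\theta^*(x)}^t g(z,x)\,dz.$$

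We write $Pf$ for the expectation of $f$ over a new block. Let $\mathcal W(t)$ be the point of $[0,1]$ nearest to $t$, and let $H(t)=|t-\mathcal W(t)|$. Norms and inner products refer to Lebesgue measure unless marked with $P$. The $L_1(\mathcal X)$ modulus of smoothness of order $m$ is $\omega_m$.

### 2.2 Assumptions for Estimation

Assumptions (A1)–(A4) of PCYK are consistency, ignorability, overlap and stratified interference. They give $\theta^*$ its causal meaning, and we keep them. Our proofs use the following conditions.

**(A5) Monotone response.** $\mu_0(x)\le\dots\le\mu_n(x)$.

**(A6) Smoothness.** $X$ has a density $p\le\bar p$. For a fixed integer $m$ and some $0<\beta<m$,
$$\|\theta^*\|_1+\sup_{t>0}t^{-\beta}\omega_m(\theta^*,t)\le B.$$

**(E) Nuisance estimates.** We have $\hat e_s\in[c_0,1]$ with $c_0>0$, and $\hat\mu_s\in[0,1]$. For some $r_e,r_\mu\in[0,1]$,
$$\big\|\max_s|\hat e_s-e_s|\big\|_{P,2}\le r_e,\qquad \big\|\max_s|\hat\mu_s-\mu_s|\big\|_{P,2}\le r_\mu.$$

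Assumption (A6) uses the standard norm of $B^\beta_{1,\infty}$, the Besov space in PCYK. Its $L_1$ part is automatically finite on the cube. The density bound is used in their proof, at their equation (11). Assumption (E) corresponds to their (E1)–(E3), without requiring consistency. Truncating $\hat\mu$ only reduces its error, and the maxima over $s$ cost at most a factor $\sqrt{M+1}$.

The next assumption is optional. It is indexed by $\gamma\in[0,\infty]$, and **$\gamma=0$ means that nothing is assumed**.

**(A7) Curvature of order $\gamma>0$.** $\mathcal X=[0,1]^d$ and $p\ge\underline p>0$. There are $\kappa:\mathcal X\to[0,1]$ and $\kappa_0>0$ such that $\ell(t,x)\ge\kappa(x)\{t-\theta^*(x)\}^2$ for $t\in[0,1]$. For every $v\in(0,1]$, the set $E_v=\{\kappa<\kappa_0v^{1/\gamma}\}$ has volume at most $v$.

This is a margin condition in the spirit of Mammen and Tsybakov (1999). One can always take $\kappa=(n/2)\min_s(\mu_{s+1}-\mu_s)$ in the quadratic lower bound, by (8) below. Expressions at $\gamma=\infty$ are read as limits.

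### 2.3 Problem Statement

The nuisance estimates are trained on a separate fold, on which we condition. Two further folds contain $N\ge2$ blocks each and have empirical measures $\mathbb P_1$ and $\mathbb P_2$. We study

$$\mathfrak R_N=\inf_{\hat\theta}\ \sup_{(P,\hat e,\hat\mu)}E\,\mathcal E(\hat\theta).$$

The supremum is over triples satisfying the assumptions with given constants. The infimum is over all $[0,1]$-valued rules computed from the $2N$ blocks and $(\hat e,\hat\mu)$. These competing rules may know all the constants.

## 3 Estimation of the Optimal Minimal Allocation Rule

### 3.1 A Centered Score and the Role of Monotonicity

For $t\in\mathbb R$, define

$$G_{\rm DR}(t,O)=\sum_s b_s(\mathcal Wt,X)\{\hat\mu_s(X)-\mathcal T\}+b_S(\mathcal Wt,X)\frac{Y-\hat\mu_S(X)}{\hat e_S(X)},$$

$$G_{\rm CW}(t,O)=b_S(\mathcal Wt,X)\frac{Y-\mathcal T}{\hat e_S(X)}.$$

On $[0,1]$, the first score is the derivative of the doubly robust loss of PCYK. The second, a centered weighting score, replaces $\hat\mu$ by the target. Both are bounded by $\bar G=1+1/c_0$ and are $2M\bar G$-Lipschitz in $t$. With $\delta_s=e_s/\hat e_s-1$ and $t\in[0,1]$,

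$$E(G_{\rm DR}\mid X)=g+\sum_sb_s\delta_s(\mu_s-\hat\mu_s),\qquad E(G_{\rm CW}\mid X)=g+\sum_sb_s\delta_s(\mu_s-\mathcal T).\tag{2}$$

It is familiar that a positive weight depending only on covariates preserves an unrestricted optimal decision (Kallus, 2021). The weights in (2) also depend on $s$, so they do move the root. The following lemma limits the resulting loss.

**Lemma 3.1 (Self-Bounding Lemma).** *Assume (A5), and let $\bar g(t,x)=\sum_sb_s(t,x)|\mu_s(x)-\mathcal T|$. For every $x$ and $t\in[0,1]$, suppressing $x$,*

$$g(t)(t-\theta^*)\ge\max\big\{\ell(t),\ \bar g(t)(t-\theta^*)^2\big\},\qquad \Big\{\int_{\theta^*}^t\bar g(z)\,dz\Big\}^2\le2\ell(t).\tag{3}$$

Thus $\bar g$, which scales the bias of the centered score, also bounds the curvature from below. Where the risk is flat, the bias is correspondingly small.

### 3.2 Two Direct Rules Via Penalized Risk Minimization

Let $\{\varphi_\nu\}$ be an orthonormal basis in $L_2([0,1]^d)$ of the polynomials of degree less than $m$ in each coordinate. Put $K=\sum_\nu\|\varphi_\nu\|_\infty$. For a dyadic cube $Q=x_Q+2^{-j}[0,1)^d\subset\mathcal X$, set $\varphi_{Q\nu}(x)=\varphi_\nu(2^j(x-x_Q))1_Q(x)$. Summing over cubes of side $2^{-j}$, define

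$$\Pi_jf=2^{jd}\sum_{Q,\nu}\langle f,\varphi_{Q\nu}\rangle\varphi_{Q\nu},\qquad |f|_j=\sum_{Q,\nu}|\langle f,\varphi_{Q\nu}\rangle|,\qquad D_j=\Pi_j-\Pi_{j-1},$$

where $\Pi_{-1}=0$. Let $w_j=\{(j+1)2^{jd}/N\}^{1/2}$, and let $J$ be the largest $j$ with $w_j\le1$. Then $2^{Jd}\asymp N/\log N$ and $w_J\asymp1$.

Let $\mathcal F$ consist of the integrable $f=\Pi_Jf$ with $|\langle f,\varphi_{Q\nu}\rangle|\le2^{-Jd}$ for all $\nu$ and all cubes at level $J$. These functions are bounded by $K$. For a constant $\lambda>0$, put

$$\Omega(f)=\lambda\sum_{j=0}^Jw_j|D_jf|_j,\qquad \Phi(f)=(\bar G+1)\,\mathbb P_1H(f)+\Omega(f).$$

For $\star\in\{\rm DR,CW\}$, let $f_\star\in\mathcal F$ be any measurable choice, based on the first fold, such that

$$\mathbb P_1\big[G_\star(f_\star(X),O)\{f_\star(X)-h(X)\}\big]+\Phi(f_\star)-\Phi(h)\le 1/N\quad\text{for all }h\in\mathcal F.\tag{4}$$

This says that $f_\star$ is approximately stationary for the penalized empirical risk. Section A finds such a point with $O(N^2)$ linear programs. The two candidate rules are $\theta_\star=\mathcal W(f_\star)$.

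### 3.3 Choosing Between the Two Rules

The centered rule has the better guarantee when $r_e<r_\mu$, but these errors are unknown. A doubly robust validation criterion alone could reintroduce the bias $r_er_\mu$. We therefore charge the doubly robust rule for how much the comparison relies on $\hat\mu$. Define

$$U(f)=\mathbb P_2\Big[\int_0^{\mathcal Wf(X)}G_{\rm DR}(t,O)\,dt+H(f(X))\Big]+\Omega(f),$$

$$\hat y(x)=\Big|\int_{\theta_{\rm CW}(x)}^{\theta_{\rm DR}(x)}\sum_sb_s(t,x)|\hat\mu_s(x)-\mathcal T|\,dt\Big|.$$

The final rule is

$$\hat\theta=\begin{cases}\theta_{\rm DR}&\text{if }U(f_{\rm DR})+\frac1{64}\mathbb P_2\hat y^2\le U(f_{\rm CW}),\\ \theta_{\rm CW}&\text{otherwise.}\end{cases}\tag{5}$$

### 3.4 Theoretical Properties

For $\gamma>0$, let $\chi=(\beta\wedge d)(1/\gamma-1)_+$ and $\rho=(2\beta+\chi)/(2\beta+d+2\chi)$. Define

$$\varepsilon_N=\begin{cases}(\log N/N)^{\beta/d}&\beta<d/2,\\ N^{-1/2}(\log N)^{3/2}&\beta=d/2,\\ N^{-1/2}&\beta>d/2,\ \gamma=0,\\ N^{-\rho}&\beta>d/2,\ \gamma>0,\end{cases}\qquad \Psi=\min\Big\{r_e^2,\ r_er_\mu,\ r_\mu^{\frac{2+2\gamma}{2+\gamma}}\Big\}.$$

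In the first three cases, put $\bar\varepsilon_N=\varepsilon_N$. In the last, put $\bar\varepsilon_N=(\Lambda_N/N)^\rho$, where $\Lambda_N=\log N$ if $\gamma\ne1$ and $\Lambda_N=\log^2N$ if $\gamma=1$.

**Theorem 3.1.** *There is $\lambda_0=\lambda_0(d,m,M,c_0,\bar p)$ with the following property. Fix $\lambda\ge\lambda_0$. Under (A1)–(A6), (E), and (A7) if $\gamma>0$, the rule (5) satisfies*

$$E\{R(\hat\theta)-R(\theta^*)\}\le C(\bar\varepsilon_N+\Psi).\tag{6}$$

*The constant $C$ depends only on $\lambda$ and the constants in the assumptions other than $r_e$ and $r_\mu$. In particular, without any curvature assumption,*

$$E\{R(\hat\theta)-R(\theta^*)\}\le C\{\varepsilon_N+r_e\min(r_e,r_\mu)\}.\tag{7}$$

The rule does not use $\beta$, $B$, $\gamma$, $\kappa_0$, $r_e$ or $r_\mu$. If (E) holds with probability tending to one, as in PCYK, Markov's inequality gives the corresponding $O_P$ bounds. When $\beta>d/2$, every $\gamma>0$ gives $\rho>1/2$. Already $\gamma=1$ gives $\rho=2\beta/(2\beta+d)$, although the curvature need not be bounded away from zero.

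**Theorem 3.2.** *Let $\mathcal X=[0,1]^d$ and $\tau=\min(\mathcal T,1-\mathcal T)$. Suppose $B\ge1$, $\underline p\le1\le\bar p$, $c_0\le1/(M+1)$ and $\kappa_0\le\tau/20$. There are $c>0$ and $N_0$, independent of $r_e$ and $r_\mu$, such that the following hold.*

*(a) If $N\ge N_0$ and $r_\mu^2\ge\varepsilon_N$, then $\mathfrak R_N\ge c\varepsilon_N$. When $\beta>d/2$ and $\gamma=0$, it suffices that $r_\mu^2\ge1/N$.*

*(b) If $\gamma=0$ or $\beta\le d$, then $\mathfrak R_N\ge c\Psi$ for every $N$, $r_e$ and $r_\mu$.*

*Both bounds hold even when $X$ is uniform, all blocks have any prescribed size $n\le M$, and $e_s\ge1/(2n+2)$.*

Some restriction on $r_\mu$ is necessary in (a), because $r_\mu=0$ reveals $\theta^*$. In the range of (a), the two theorems determine the minimax risk in the model of PCYK:

$$\mathfrak R_N\asymp\varepsilon_N+r_e\min(r_e,r_\mu).$$

## 4 Discussion

Monotonicity makes the two nuisance functions play unequal roles. An accurate propensity score gives a second-order remainder by itself. The outcome regression improves on that remainder only when it is the more accurate of the two.

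Some questions remain. For $\beta>d/2$ and $\gamma>0$, our sampling bounds differ by a logarithmic factor. For $\beta>d$ and $\gamma>0$, we do not claim that $\Psi$ is minimax. We have also not determined the minimax risk for values of $r_\mu$ below the range in Theorem 3.2(a). Finally, $\lambda_0$ requires a bound on the covariate density and is conservative. We have not studied the rule numerically.

# Supplementary Material

## A Details of the Main Paper: Computing the Candidate Rules

Setting $h$ to zero on unit cubes containing no first-fold covariate leaves the empirical terms in (4) unchanged and does not increase $\Omega(h)$. It therefore suffices to consider functions supported on occupied unit cubes. Their coefficients form a box of dimension $O(N^2)$.

We use the conditional gradient method for nonconvex objectives (Lacoste-Julien, 2016). Let

$$\mathcal J(f)=\mathbb P_1\int_0^{f(X)}G_\star(t,O)\,dt+\Phi(f).$$

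At the current $f$, maximizing the left side of (4) over $h$ is a linear program. Denote its value by $\mathrm{gap}(f)$ and a maximizer by $h$. With $C_1=8M\bar GK^2$, the Lipschitz bound on $G_\star$ and convexity of $\Phi$ give

$$\mathcal J(f+\alpha(h-f))\le\mathcal J(f)-\alpha\,\mathrm{gap}(f)+C_1\alpha^2/2,\qquad 0\le\alpha\le1.$$

While $\mathrm{gap}(f)>1/N$, the step $\alpha=1/(C_1N)$ decreases $\mathcal J$ by at least $1/(2C_1N^2)$. Since $\mathcal J(0)=0$ and $\mathcal J\ge-\bar GK$, the iteration started at zero reaches (4) in $O(N^2)$ steps.

## B Proof of Lemmas and Theorems

### B.1 Useful Lemmas

Constants $c,C$ may change between occurrences and do not depend on $N$, $r_e$ or $r_\mu$. For Theorem 3.1 we may assume that $N$ is large, because $\mathcal E\le1$.

The definitions give

$$\|\Pi_jf\|_1\le|f|_j\le K\|f\|_1,\qquad \|\Pi_jf\|_\infty\le\min\{K\|f\|_\infty,\ K^22^{jd}\|f\|_1\}.$$

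We also use the standard Whitney–Jackson estimate $\|f-\Pi_jf\|_1\le C(d,m)\,\omega_m(f,2^{-j})$ for $f\in L_1$ (see DeVore and Popov, 1988). Hence $f^\circ=\Pi_J\theta^*$ belongs to $\mathcal F$ and satisfies

$$\|f^\circ-\theta^*\|_1\le C2^{-J\beta},\qquad |D_jf^\circ|_j\le C2^{-j\beta}\quad(0\le j\le J).$$

For $f\in\mathcal F$, write $u=f-f^\circ$. For $-1\le k\le J$, define

$$\Omega_k(u)=\lambda\sum_{j=k+1}^Jw_j|D_ju|_j,\qquad \Gamma_k=\sum_{j=k\vee0}^Jw_j2^{-j\beta},\qquad V(f)=\mathcal E(\mathcal Wf)+PH(f)+\Omega_k(u).$$

Terms containing $w_{-1}$ are zero. Finally, put $\bar\delta=\max_s|\delta_s|$ and $\Delta=\max_s|\hat\mu_s-\mu_s|$. Then $\bar\delta\le1/c_0$, $\|\bar\delta\|_{P,2}\le r_e/c_0$ and $\|\Delta\|_{P,2}\le r_\mu$.

**Lemma B.1.** *Let $F(t,o)$ be $L$-Lipschitz in $t$, and put $F_f(O)=F(f(X),O)-F(f^\circ(X),O)$. Let $\mathbb P$ be $\mathbb P_1$ or $\mathbb P_2$. If $\lambda\ge8LK(\bar p+d+m+1)$, then for $-1\le k\le J$,*

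$$E\sup_{f\in\mathcal F}\Big[|(\mathbb P-P)F_f|-\tfrac14\{\lambda w_k|u|_k+\Omega_k(u)\}\Big]\le CN^{-1/2}2^{-km}.$$

**Lemma B.2.** *There is a deterministic level $k$ with $\Gamma_k\le C\bar\varepsilon_N$ such that, for all $\eta>0$ and $f\in\mathcal F$,*

$$w_k\|u\|_1\le\eta V(f)+C_\eta\bar\varepsilon_N.$$

**Lemma B.3.** *Let $\Psi_{\rm DR}=\min\{r_er_\mu,\,r_\mu^{(2+2\gamma)/(2+\gamma)}\}$. For all $\eta>0$ and all rules $\theta$,*

$$P\big(\bar\delta\Delta|\theta-\theta^*|\big)\le\eta\,\mathcal E(\theta)+C_\eta\Psi_{\rm DR}.$$

### B.2 Proof of Lemma 3.1

Fix $x$. By (A5),

$$g'(t)=n\sum_{s=0}^{n-1}(\mu_{s+1}-\mu_s)\binom{n-1}{s}t^s(1-t)^{n-1-s}\ge0.\tag{8}$$

Consequently $0\le\ell(t)\le g(t)(t-\theta^*)$. We next prove

$$|g(t)|\ge\bar g(t)|t-\theta^*|.\tag{9}$$

By continuity, it suffices to take $0<t<1$. If $\mu_0\ge\mathcal T$ or $\mu_n\le\mathcal T$, then $|g|=\bar g$ and (9) holds.

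Otherwise $\theta^*\in(0,1)$ and $g(\theta^*)=0$. Let $s_0$ be the first index with $\mu_{s_0}>\mathcal T$. Put $z=t/(1-t)$, $z^*=\theta^*/(1-\theta^*)$, and

$$g_+(z)=\sum_{s\ge s_0}\binom ns|\mu_s-\mathcal T|z^s,\qquad g_-(z)=\sum_{s<s_0}\binom ns|\mu_s-\mathcal T|z^s.$$

Both functions are positive. Also, $g_+/z^{s_0}$ is nondecreasing and $g_-/z^{s_0-1}$ is nonincreasing. Thus $g_+/(zg_-)$ is nondecreasing, and it equals $1/z^*$ at $z^*$. It follows that $g_+/g_-\ge z/z^*$ for $z\ge z^*$, and $g_+/g_-\le z/z^*$ for $z\le z^*$. Therefore

$$\frac{|g(t)|}{\bar g(t)}=\frac{|g_+-g_-|}{g_++g_-}\ge\frac{|z-z^*|}{z+z^*}=\frac{|t-\theta^*|}{t(1-\theta^*)+\theta^*(1-t)}\ge|t-\theta^*|.$$

This proves (9) and the first inequality in (3).

For the second, let $I(t)=\int_{\theta^*}^t\bar g$. Since $\bar g\le1$, we have $|I(t)|\le|t-\theta^*|$. By (9),

$$I(t)^2=2\Big|\int_{\theta^*}^t|I|\,\bar g\Big|\le2\Big|\int_{\theta^*}^t|g|\Big|=2\ell(t).\qquad\square$$

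### B.3 Proof of Lemma B.1

The two one-sided suprema are nonnegative, as $f=f^\circ$ shows. It therefore suffices to bound the expectation of each.

Let $\sigma_i$ be independent random signs. We use the contraction inequality with an offset (Meir and Zhang, 2003, Lemma 5). It states that if $|a_i(f)-a_i(f')|\le|a_i'(f)-a_i'(f')|$ for all $i,f,f'$, then for any function $c(f)$,

$$E\sup_f\Big\{c(f)+\sum_i\sigma_ia_i(f)\Big\}\le E\sup_f\Big\{c(f)+\sum_i\sigma_ia_i'(f)\Big\}.$$

Symmetrization followed by this inequality bounds each one-sided expectation by

$$E\sup_{f\in\mathcal F}\Big[\frac{2L}N\sum_i\sigma_iu(X_i)-\tfrac14\{\lambda w_k|u|_k+\Omega_k(u)\}\Big].\tag{10}$$

Write $u=\Pi_ku+\sum_{j=k+1}^JD_ju$. The summand at level $j$ has the form $\sum c_{Q\nu}\varphi_{Q\nu}$, where $|c_{Q\nu}|\le4K^2$. Its $|\cdot|_j$ norm is $2^{-jd}\sum|c_{Q\nu}|$. Put

$$\xi_{Q\nu}=K^{-1}\sum_i\sigma_i\varphi_{Q\nu}(X_i),\qquad \lambda'=\frac{\lambda}{8LK}.$$

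Maximizing over the coefficients separately bounds (10) by

$$\frac CN\sum_{j=k\vee0}^J\sum_{Q,\nu}E\big(|\xi_{Q\nu}|-\lambda'Nw_j2^{-jd}\big)_+.\tag{11}$$

For $y\ge0$ and $v\ge2$, we have $(y-v)_+\le4e^{-v}(\cosh y-1)$. Since $Nw_j^22^{-jd}=j+1$, each expectation in (11) is at most

$$4w_j^{-1}e^{-\lambda'(j+1)}\{E\cosh(w_j\xi_{Q\nu})-1\}.$$

Now $w_j\le1$, and $\cosh y\le1+y^2$ on $[-1,1]$. Independence and $P(X\in Q)\le\bar p2^{-jd}$ give

$$E\cosh(w_j\xi_{Q\nu})-1\le e^{Nw_j^2P(X\in Q)}-1\le Nw_j^2P(X\in Q)\,e^{\bar p(j+1)}.$$

The probabilities sum to one at each level. Hence (11) is at most

$$C\sum_{j\ge k\vee0}w_je^{-(\lambda'-\bar p)(j+1)}\le CN^{-1/2}2^{-km},$$

where we used $w_j\le N^{-1/2}2^{jd}$ and $\lambda'\ge\bar p+d+m+1$. $\square$

### B.4 Proof of Lemma B.2

If $\gamma=0$ or $\beta\le d/2$, take $k=-1$. The claimed inequality is then trivial, and

$$\Gamma_{-1}=N^{-1/2}\sum_{j=0}^J(j+1)^{1/2}2^{j(d/2-\beta)}\le C\varepsilon_N.$$

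Suppose now that $\gamma>0$ and $\beta>d/2$. Put $t_N=\Lambda_N/N$ and choose $2^k\asymp t_N^{-1/(2\beta+d+2\chi)}$. Then $0\le k\le J$ for large $N$, and

$$\Gamma_k\le Cw_k2^{-k\beta}\le Ct_N^{1/2}2^{-k(\beta-d/2)}\le Ct_N^\rho=C\bar\varepsilon_N.$$

Decompose $u=(\mathcal Wf-\theta^*)+(f-\mathcal Wf)+(\theta^*-f^\circ)$. All three terms are bounded. Using (A7) and $2^{-J\beta}\le C\Gamma_k$, we obtain

$$\mathcal Q:=\int\kappa u^2\le C\{V(f)+\bar\varepsilon_N\}.\tag{12}$$

For $v\in(0,1]$, let $I_v=\int_{E_v^c}\kappa^{-1}$. Set $E_t=\mathcal X$ for $t>1$, and cover $E_v^c$ by the sets $E_{2^{i+1}v}\setminus E_{2^iv}$. This gives

$$I_v\le C\sum_{i\ge0:\,2^iv\le1}(2^iv)^{1-1/\gamma}\le\begin{cases}Cv^{-(1/\gamma-1)_+}&\gamma\ne1,\\ C\log(e/v)&\gamma=1.\end{cases}$$

By Cauchy–Schwarz,

$$\|u\|_1\le(\mathcal QI_v)^{1/2}+\int_{E_v}|u|.\tag{13}$$

If $\beta\le d$, take $v=2^{-k\beta}$. Boundedness of $u$ gives $w_k\int_{E_v}|u|\le Cw_k2^{-k\beta}\le C\bar\varepsilon_N$.

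If $\beta>d$, take $l=k+i_0$ and $v=2^{-ld}/(2K^2)$, with $i_0$ a fixed positive integer. Since $w_j\ge2^{i_0d/2}w_k$ for $j>l$,

$$\int_{E_v}|u|\le v\|\Pi_lu\|_\infty+\|u-\Pi_lu\|_1\le\frac12\|u\|_1+\frac{\Omega_k(u)}{\lambda2^{i_0d/2}w_k}.$$

Choose $i_0$ so that $2/(\lambda2^{i_0d/2})\le\eta/2$.

In both cases, (13) yields

$$w_k\|u\|_1\le2(w_k^2I_v\,\mathcal Q)^{1/2}+\frac\eta2V(f)+C\bar\varepsilon_N.$$

Moreover, $v\asymp2^{-k(\beta\wedge d)}$, so $w_k^2I_v\le C_\eta t_N2^{k(d+\chi)}\le C_\eta\bar\varepsilon_N$. Young's inequality and (12) finish the proof. $\square$

### B.5 Proof of Lemma B.3

Cauchy–Schwarz bounds the left side by $r_er_\mu/c_0$. This suffices if $\gamma=0$ or $r_\mu=0$.

Otherwise, use the alternative bound $r_\mu\|\theta-\theta^*\|_{P,2}/c_0$. Splitting over $E_v$ and its complement gives

$$\|\theta-\theta^*\|_{P,2}^2\le\bar pv+\frac{\mathcal E(\theta)}{\kappa_0v^{1/\gamma}}.$$

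The left side of the lemma is therefore at most $\eta\mathcal E(\theta)+C_\eta(r_\mu v^{1/2}+r_\mu^2v^{-1/\gamma})$. Take $v=r_\mu^{2\gamma/(2+\gamma)}$. $\square$

### B.6 Proof of Theorem 3.1

Fix $k$ from Lemma B.2. Below, $Z$ denotes a nonnegative random variable with $EZ\le C\bar\varepsilon_N$, which may change between occurrences. The quantities $1/N$, $2^{-J\beta}$ and $N^{-1/2}2^{-km}$ can all be absorbed into $Z$, since the last two are at most $C\Gamma_k$.

Apply the triangle inequality separately at levels $j\le k$ and $j>k$. It gives

$$|\Omega(f)-\Omega(f^\circ)-\Omega_k(u)|\le\lambda\sum_{j\le k}w_j|D_ju|_j+2\Omega_k(f^\circ)\le Cw_k\|u\|_1+C\Gamma_k.$$

Combining this with Lemmas B.1 and B.2, we have, simultaneously for all $f\in\mathcal F$,

$$|(\mathbb P-P)F_f|+|\Omega(f)-\Omega(f^\circ)-\Omega_k(u)|\le\tfrac13V(f)+Z.\tag{14}$$

Each $F$ used below has Lipschitz constant at most $L=2M\bar G(1+K)+2\bar G+1$. Here we use that $G_\star(\cdot,o)$ is constant on each side of $[0,1]$ and that $|f^\circ|\le K$. Lemma B.1 then determines $\lambda_0$.

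**Step 1: The candidates.** Let $f=f_\star$, $\theta=\theta_\star$, and

$$F(t,o)=G_\star(t,o)\{t-f^\circ(x)\}+(\bar G+1)H(t).$$

Condition (4) with $h=f^\circ$ says that $\mathbb P_1F_f+\Omega(f)-\Omega(f^\circ)\le1/N$. By (14),

$$PF_f+\Omega_k(u)\le\tfrac13V(f)+Z.$$

We have $G_\star(f,O)=G_\star(\theta,O)$, $|f-\theta|=H(f)$ and $H(f^\circ)\le|f^\circ-\theta^*|$. Therefore

$$F_f\ge G_\star(\theta,O)(\theta-\theta^*)+H(f)-(2\bar G+1)|f^\circ-\theta^*|.$$

It follows that

$$P\{G_\star(\theta,O)(\theta-\theta^*)\}+PH(f)+\Omega_k(u)\le\tfrac13V(f)+Z.\tag{15}$$

For the centered score, (2), (3) and $\bar g\le1$ give

$$\begin{aligned}E\{G_{\rm CW}(\theta,O)\mid X\}(\theta-\theta^*)&\ge g(\theta)(\theta-\theta^*)-\bar\delta\,\bar g(\theta)|\theta-\theta^*|\\&\ge g(\theta)(\theta-\theta^*)-\tfrac12\bar g(\theta)(\theta-\theta^*)^2-\tfrac12\bar\delta^2\\&\ge\tfrac12\ell(\theta)-\tfrac12\bar\delta^2.\end{aligned}$$

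For the doubly robust score, (2), (3) and Lemma B.3 bound the first term of (15) below by $\mathcal E(\theta)/2-C\Psi_{\rm DR}$.

Thus the left side of (15) is at least $V(f)/2$ minus the relevant nuisance term. Write $V_\star=V(f_\star)$, which is finite. Rearranging gives

$$V_{\rm CW}\le Cr_e^2+Z,\qquad V_{\rm DR}\le C\Psi_{\rm DR}+Z.\tag{16}$$

**Step 2: The comparison statistic.** Put $\Sigma=V_{\rm DR}+V_{\rm CW}$. Apply (14) on the second fold with $F(t,o)=\int_0^{\mathcal Wt}G_{\rm DR}(z,o)\,dz+H(t)$. By (2),

$$\big|U(f_{\rm DR})-U(f_{\rm CW})-(V_{\rm DR}-V_{\rm CW})-\mathcal B\big|\le\tfrac13\Sigma+Z,\tag{17}$$

where

$$\mathcal B=P\int_{\theta_{\rm CW}}^{\theta_{\rm DR}}\sum_sb_s(t,X)\,\delta_s(\mu_s-\hat\mu_s)\,dt.$$

Let $y=|\int_{\theta_{\rm CW}}^{\theta_{\rm DR}}\bar g\,dt|$. The second inequality in (3) and the bound $\hat y\le y+\Delta$ imply

$$Py^2\le4\Sigma,\qquad P\hat y^2\le8\Sigma+2r_\mu^2.\tag{18}$$

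We bound $\mathcal B$ in two ways. First, $|\mu_s-\hat\mu_s|\le|\mu_s-\mathcal T|+|\hat\mu_s-\mathcal T|$, so Young's inequality and (18) give

$$|\mathcal B|\le P\{\bar\delta(y+\hat y)\}\le\tfrac1{32}\Sigma+\tfrac1{128}P\hat y^2+Cr_e^2.\tag{19}$$

Second, Lemma B.3 gives

$$|\mathcal B|\le P\big\{\bar\delta\Delta\big(|\theta_{\rm DR}-\theta^*|+|\theta_{\rm CW}-\theta^*|\big)\big\}\le\tfrac18\Sigma+C\Psi_{\rm DR}.\tag{20}$$

Conditionally on the first fold, $\mathbb P_2\hat y^2$ has variance at most $P\hat y^2/N$, because $\hat y\le1$. The inequality $(|z|-a)_+\le z^2/(4a)$ with $a=P\hat y^2/2$ then shows that

$$\tfrac12P\hat y^2-Z\le\mathbb P_2\hat y^2\le\tfrac32P\hat y^2+Z.\tag{21}$$

The case $P\hat y^2=0$ is immediate.

**Step 3: The selected rule.** Suppose that (5) selects $\theta_{\rm DR}$. By (17) and (21),

$$V_{\rm DR}-V_{\rm CW}+\tfrac1{128}P\hat y^2\le|\mathcal B|+\tfrac13\Sigma+Z.$$

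By (19), $V_{\rm DR}-V_{\rm CW}\le\frac23\Sigma+Cr_e^2+Z$. Hence $V_{\rm DR}\le5V_{\rm CW}+Cr_e^2+Z$.

Suppose instead that (5) selects $\theta_{\rm CW}$. By (17), (18), (20) and (21),

$$V_{\rm CW}-V_{\rm DR}\le\tfrac3{128}P\hat y^2+|\mathcal B|+\tfrac13\Sigma+Z\le\tfrac{31}{48}\Sigma+C(\Psi_{\rm DR}+r_\mu^2)+Z.$$

Hence $V_{\rm CW}\le5V_{\rm DR}+C(\Psi_{\rm DR}+r_\mu^2)+Z$.

Combining either case with both bounds in (16) gives

$$\mathcal E(\hat\theta)\le C\min\{r_e^2,\ \Psi_{\rm DR}+r_\mu^2\}+Z.$$

If $r_\mu\le r_e$, then $r_\mu^2\le\Psi_{\rm DR}$. If $r_\mu>r_e$, then $\Psi=r_e^2$. The minimum is thus at most $2\Psi$, and taking expectations proves (6). For $\gamma=0$, we have $\Psi=r_e\min(r_e,r_\mu)$, which gives (7). $\square$

### B.7 Proof of Theorem 3.2

Fix $n\le M$ and let $X$ be uniform. Given functions $0<\kappa\le\tau/4$ and $0<\vartheta<1$, consider Bernoulli outcomes with means

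$$\mu_s(x)=\mathcal T+2\kappa(x)\{s/n-\vartheta(x)\}\in[\tau/2,\,1-\tau/2].\tag{22}$$

Let all households in a block share the outcome, and let the treated subset be uniform given $(S,X)$. Generate the potential outcomes independently of treatment given $X$. Then (A1)–(A5) hold for the propensities below, and the household records contain no information beyond $(Y,S,X)$. Also, $\theta^*=\vartheta$ and $\ell=\kappa(t-\vartheta)^2$.

Since $\kappa_0\le\tau/20$, Assumption (A7) holds whenever

$$\kappa\ge\tau/20\text{ off a set of volume }v,\qquad \kappa\ge\tau\zeta/20\text{ on that set},\qquad v^{1/\gamma}\le\zeta\le1.\tag{23}$$

Indeed, $E_t$ is then contained in that set for $t\le1$ and is empty for $t\le v$.

Put $\vartheta_0=1/(2n)$, and let $a_0\le1/(20n)$ be a sufficiently small positive constant. Fix a nonzero smooth function $0\le\Upsilon\le1$ with compact support in $(0,1)^d$. Its rescaled copy $\Upsilon_Q$ on a cube of side $h$ satisfies

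$$\omega_m(\Upsilon_Q,t)\le Ch^d\min(1,t/h)^m,\qquad \|\Upsilon_Q\|_2^2=h^d\|\Upsilon\|_2^2.\tag{24}$$

**Proof of (a).** Take disjoint groups of dyadic cubes. Group $i$ has $q\ge4$ cubes of side $h_i$ and an amplitude $a_i\le1$. Let $v$ be the total volume. Such cubes fit in $[0,1]^d$ whenever $v\le1$, by placing the largest first.

Set $\kappa=\tau\zeta/8$ on the cubes and $\kappa=\tau/8$ elsewhere, where $0<\zeta\le1$. Choose one cube $Q_i$ uniformly from each group, independently, and put

$$\vartheta=\vartheta_0+a_0\sum_ia_i\Upsilon_{Q_i}.$$

Let $e_s=\hat e_s=1/(n+1)$, and let $\hat\mu$ be (22) with $\vartheta_0$ in place of $\vartheta$. These estimates do not depend on the chosen cubes.

We use the following parameters, with $h$ always a power of two.

| Case | Side $h$ | Groups per side length | $a_i$ | $q$ | $\zeta$ |
|---|---|---|---|---|---|
| $\beta<d/2$ | $h^d\asymp\log N/N$ | $\lceil h^{\beta-d}\rceil$ | $1$ | $\lfloor h^{-\beta}/2\rfloor$ | $1$ |
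| $\beta=d/2$ | all with $N^{-3/4}\le h^d\le N^{-2/3}$ | $\lceil\sqrt{N/\log N}\rceil$ | $\sqrt{\log N/(Nh^d)}$ | $\lfloor N^{1/12}\rfloor$ | $1$ |
| $\beta>d/2$, $\gamma=0$ | $1/4$ | $1$ | $1$ | $4$ | $N^{-1/2}$ |
| $\beta>d/2$, $0<\gamma<1$ | $h\asymp N^{-1/(2\beta+d+2\chi)}$ | $\lceil h^{(\beta\wedge d)-d}\rceil$ | $h^{(\beta-d)_+}$ | $4$ | $v^{1/\gamma}$ |
| $\beta>d/2$, $\gamma\ge1$ | $h\asymp N^{-1/(2\beta+d)}$ | $\lfloor h^{-d}/4\rfloor$ | $h^\beta$ | $4$ | $1$ |

The second row has order $\log N$ side lengths. In the fourth row, $v\asymp h^{\beta\wedge d}$. For large $N$, substitution shows that every row has $v\le1$, satisfies (23) when $\gamma>0$, and obeys

$$\sum_{i:h_i=h}a_ih^d\le Ch^\beta,\qquad N\zeta^2a_i^2h_i^d\le C\log q,\qquad \zeta\sum_ia_i^2h_i^d\asymp\varepsilon_N.\tag{25}$$

By (24), (25) and $0<\beta<m$,

$$\omega_m(\vartheta,t)\le Ca_0\sum_hh^\beta\min(1,t/h)^m\le Ca_0t^\beta.$$

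Since $\|\vartheta\|_1\le1/2+a_0$, Assumption (A6) holds for small $a_0$. Furthermore, $\|\Delta\|_{P,2}^2\le Ca_0^2\zeta\varepsilon_N\le r_\mu^2$, so (E) holds.

Fix a group $i$ and condition on the choices in the other groups. Two choices of $Q_i$ give means differing by at most $\tau\zeta a_0a_i/4$, on a set of volume $2h_i^d$. The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/\{b(1-b)\}$. The divergence between the two laws of the sample is therefore at most

$$Na_0^2\zeta^2a_i^2h_i^d\le(\log q)/4$$

for small $a_0$. By Fano's inequality, any guess of $Q_i$ is wrong with probability at least

$$1-\frac{(\log q)/4+\log2}{\log q}\ge\frac14.$$

Given any estimated rule, guess the choice of $Q_i$ whose $\vartheta$ is closest to that rule in $L_2$ on group $i$. A wrong guess forces a squared error of at least $ca_i^2h_i^d$ on the group. Summing over groups, the average excess risk is at least $c\zeta\sum_ia_i^2h_i^d$. By (25), this proves (a).

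**Proof of (b).** We may assume $r_e,r_\mu>0$. Put

$$v=\min\{r_e^2,\ r_\mu^{2\gamma/(2+\gamma)}\},\qquad \zeta=\min\{1,\ r_\mu v^{-1/2}\},\qquad Q=[0,v^{1/d}]^d.$$

Then $v\le r_e^2$, $v\zeta^2\le r_\mu^2$ and $v\zeta=\Psi$. If $\gamma>0$, we also have $v^{1/\gamma}\le\zeta$.

Define a law $P_\dagger$ of the form (22), with uniform propensities and $\kappa_\dagger=\tau\zeta/8$ on $Q$, as follows.

- If $\gamma>0$, take $\kappa_\dagger=\tau/8$ off $Q$ and $\vartheta_\dagger=\vartheta_0+a_0\Upsilon_Q$. Since $\beta\le d$, (24) gives (A6).
- If $\gamma=0$, take $\kappa_\dagger=\iota$ off $Q$ and $\vartheta_\dagger\equiv\vartheta_0+a_0$. The number $\iota>0$ will be chosen small.

Let $(\hat e,\hat\mu)$ be the exact nuisance functions of $P_\dagger$.

Since $|s/n-\vartheta_0|\ge1/(2n)$, the ratios

$$\pi_s(x)=\frac{s/n-\vartheta_\dagger(x)}{s/n-\vartheta_0}$$

lie in $[0.9,1.1]$. Let $\bar\pi$ be their average over $s=0,\dots,n$. Divide $Q$ into $N'$ parts of equal volume, and let $\sigma(x)$ be an independent random sign on each part. Define $P_\sigma$ by taking $\vartheta\equiv\vartheta_0$ and, on $Q$,

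$$\kappa=\kappa_\dagger\bar\pi(1+\sigma/2),\qquad e_s=\frac{1+2\sigma(\pi_s/\bar\pi-1)}{n+1}.$$

Off $Q$, keep $\kappa_\dagger$ and the uniform propensities.

These propensities sum to one and are at least $1/(2n+2)$. On $Q$, we have $0.45\le\kappa/\kappa_\dagger\le1.65$. Hence (22) is valid, and (23) holds when $\gamma>0$. The squared propensity error is at most $v\le r_e^2$. Moreover, $\Delta\le\zeta/2$ on $Q$ and $\Delta\le\iota$ elsewhere. Thus every $(P_\sigma,\hat e,\hat\mu)$ satisfies the assumptions once $\iota\le\min(r_\mu/2,\tau/4)$.

For $x\in Q$, averaging over the sign gives

$$E_\sigma e_s=\frac1{n+1},\qquad E_\sigma\{e_s(\mu_s-\mathcal T)\}=\frac{2\kappa_\dagger\pi_s(s/n-\vartheta_0)}{n+1}=\frac{2\kappa_\dagger(s/n-\vartheta_\dagger)}{n+1}.$$

Since $Y$ is binary, the averaged conditional law of $(S,Y)$ is exactly its law under $P_\dagger$.

Unless two covariates fall in the same part of $Q$, the signs at the observed points in $Q$ are independent. Such a collision has probability at most $2N^2/N'$. Off $Q$, the conditional laws differ by at most $\iota$ in total variation. Consequently,

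$$\mathrm{TV}\big(P_\dagger^{2N},\,E_\sigma P_\sigma^{2N}\big)\le2N^2/N'+2N\iota\le\tfrac12$$

for large $N'$ and small $\iota$.

Finally, every rule $\theta$ satisfies

$$\int_Q(\theta-\vartheta_\dagger)^2+\int_Q(\theta-\vartheta_0)^2\ge\frac12\int_Q(\vartheta_\dagger-\vartheta_0)^2\ge cv.$$

Under all the laws constructed, $\kappa\ge\tau\zeta/20$ on $Q$. Integrate the last inequality against the common part of $P_\dagger^{2N}$ and $E_\sigma P_\sigma^{2N}$, which has mass at least $1/2$. The expected excess risk under $P_\dagger$ plus its average under the $P_\sigma$ is then at least $c\zeta v=c\Psi$. This proves (b). $\square$
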